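# Largest gap that tuning the superconducting phases can open in a metal grain in a magnetic field: tunnel contacts and short ideal junctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The level statistics of a chaotic grain in a magnetic field, coupled to superconductors, does not depend on the superconducting phases. We ask how large the excitation gap can be made if the phases are adjusted to the individual sample. We answer this in two limits of the random-matrix model with $k$ identical contacts and $N\to\infty$ modes in total. For tunnel contacts with Andreev conductance $1/k\ll g_{\rm A}\ll\sqrt k/\ln^4N$, the largest gap of the low-energy effective Hamiltonian is $(3kg_{\rm A}/8\pi)^{1/3}$ level spacings. With one phase per mode and tunnel probability $\Gamma$, a gap of many spacings therefore opens even when $N\Gamma^2\ll1$, provided $N\Gamma\gg1$. For ideal contacts, short dwell time, and even $N$, the largest gap is $\pi^{-1}[(k-1)\ln(N^2/k)]^{1/2}$ level spacings, for $2\le k\le N$. Both formulas are proved to leading order, in probability.

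---

A chaotic metal grain attached to a superconductor acquires a gap of order $g\delta$ [1]. Here $\delta$ is the mean spacing of the excitation energies, and $g=N\Gamma$ is the conductance of a contact with $N$ modes of tunnel probability $\Gamma$. A magnetic field that breaks time-reversal symmetry (${\cal T}$) leaves only the remnant found by Altland and Zirnbauer [2], a depletion of levels within about $\delta$ of the Fermi level. Frahm, Brouwer, Melsen, and Beenakker [3] derived this remnant from the Gaussian unitary ensemble (GUE) of the isolated grain. They found that it is controlled by the Andreev conductance

$$g_{\rm A}=2N\Gamma^2/(2-\Gamma)^2. \tag{1}$$

It develops for $g_{\rm A}\gtrsim1$ and stays of order $\delta$ however large $g_{\rm A}$ becomes. Koziy and Skvortsov later also treated partially broken ${\cal T}$ [4].

Ref. [3] remarks in passing that nothing changes if the superconducting phase varies along the contact. Indeed, a phase pattern can be absorbed into the GUE matrix. This argument, however, requires a pattern chosen without knowledge of the sample. In a junction with several terminals the phases can be adjusted afterwards. How much of the gap destroyed by the field can be recovered in this way?

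In this paper we compute the largest attainable gap, including its prefactor, in two limits. We know of no earlier treatment of this maximum. Work on multiterminal junctions has mainly located the phases at which a gap closes [5]. The closest mathematical result is that of Ben Arous and Bourgade [6], who showed that the largest eigenphase spacing of a random unitary matrix is $\sqrt{32\ln N}/N$ to leading order. That amounts to optimizing over one overall phase, whereas here the number of phases may be as large as $N$. Our choice of phases for tunnel contacts adapts the phase conjugation used to focus light through disordered media [7]. For ideal contacts we use the second-moment method, which has also been applied to signed sums of random matrices [8].

We consider a grain connected to $k\ge2$ superconductors with bulk gap $\Delta$ and phases $\phi_1,\dots,\phi_k$. Each contact has $n$ modes, so $N=kn$. Let $D$ be the diagonal $N\times N$ matrix with entries $e^{i\phi_j}$ on the modes of contact $j$. In terms of the normal-state scattering matrix $S$, the excitation energies solve [3,9]

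$${\rm Det}\,[1+\alpha^2S(E)DS^*(-E)D^*]=0,\qquad \alpha=e^{i\arcsin(E/\Delta)}, \tag{2}$$

where the asterisk is complex conjugation. We denote the lowest of them by $E_1(\phi)$ and seek $E_{\max}=\max_\phi E_1(\phi)$.

The first limit is that of large $\Delta$, where $\alpha=1$. The excitation energies are then the positive eigenvalues of the effective Hamiltonian of Ref. [3], with the phases restored [10]:

$${\cal H}=\begin{pmatrix}H_0&-X\\-X^*&-H_0^*\end{pmatrix},\qquad X=\frac{2M\delta}{\pi}\,x\,(D\oplus0). \tag{3}$$

The $M\times M$ matrix $H_0$ has the GUE distribution $\propto\exp(-\pi^2{\rm Tr}\,H_0^2/8M\delta^2)$, and $x\le1$ is fixed by $\Gamma=4x/(1+x)^2$. We write $\simeq$ when the ratio of two quantities tends to 1 in probability.

**Result I.** *Let $N\to\infty$ with $M\ge N^6$ (so $M$ may be sent to infinity first), and suppose that $kg_{\rm A}\to\infty$ and $g_{\rm A}k^{-1/2}\ln^4N\to0$. Then the Hamiltonian (3) has*

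$$E_{\max}\simeq\delta\left(\frac{3kg_{\rm A}}{8\pi}\right)^{1/3}. \tag{4}$$

For $k=N$ this reads $E_{\max}\simeq\delta\,(3g^2/16\pi)^{1/3}$, so the tuned gap is governed by the normal-state conductance. It is much larger than $\delta$ even for $N^{-1}\ll\Gamma\ll N^{-1/2}$, where the criterion $g_{\rm A}\gtrsim1$ fails.

The second limit is that of ideal contacts ($\Gamma=1$) and a dwell time short compared with $\hbar/\Delta$. Then $S$ is independent of energy and uniformly distributed in $U(N)$. The level spacing near $E=0$ is $\delta_{\rm eff}=\pi\Delta/N$ [3].

**Result II.** *Let $N\to\infty$ through even values, and let $k\ge2$ be any divisor of $N$, bounded or not. Then Eq. (2), with a constant and uniformly distributed $S$, gives*

$$E_{\max}\simeq\frac{\delta_{\rm eff}}{\pi}\sqrt{(k-1)\ln(N^2/k)}. \tag{5}$$

Even one phase per mode thus recovers only the fraction $\sqrt{(\ln N)/N}$ of the gap $\Delta$ that this junction has at zero field and equal phases.

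In the proofs, $C$ and $c$ are positive absolute constants that may change from line to line, and $\eta>0$ is small and fixed. Brackets $\langle\cdots\rangle$ denote averages, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_2$ is the Hilbert-Schmidt norm. For random quantities, $O$ and $o$ are meant in probability and uniformly in the phases.

We begin with Result I. The idea is that the phases can produce any desired diagonal pairing of the levels near the Fermi energy, up to a fixed Hilbert-Schmidt norm $r_0$. Pairing each electron with its own hole turns out to be the best use of this norm.

Set $\delta=1$, let $E_*$ be the right-hand side of Eq. (4), and put $\gamma=2x/\pi$ and $r_0=\gamma k\sqrt{\pi n/2}$. Since $g_{\rm A}=8Nx^2/(1+x^2)^2$, the hypotheses give $x\to0$ and

$$\gamma^2N\simeq\frac{g_{\rm A}}{2\pi^2},\qquad r_0^2\simeq\tfrac23E_*^3,\qquad 1\ll E_*\ll\sqrt N,\qquad g_{\rm A}\ln^2N\ll E_*. \tag{6}$$

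We use the following standard properties of the eigenvalues $\epsilon_p$ of $H_0$ [11]. Their mean density is even, is bounded by a constant, and tends to $1/2$ uniformly for $|\epsilon|\le N$. The variance of $\sum_ph(\epsilon_p)$ is at most $\langle\sum_ph(\epsilon_p)^2\rangle$. In particular, if $E$ is a fixed multiple of $E_*$, then

$$\sum_p(E^2-\epsilon_p^2)_+\simeq\tfrac23E^3. \tag{7}$$

Call a level *near* if $|\epsilon_p|\le E_*\ln N$, *remote* if $|\epsilon_p|>N^6$, and *intermediate* otherwise. On the $M_1=O(N^6)$ levels that are not remote we define a diagonal matrix $R$, acting equally on electrons and holes. Its entries are $1/E_*$ for near levels and $1/|\epsilon_p|$ for intermediate ones, so ${\rm Tr}\,R=O(\ln N)$.

We first eliminate the remote levels. The eigenvectors of $H_0$ are uniformly distributed and independent of the levels. In their basis we may therefore write, after changing the sign of the hole states,

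$${\cal H}={\cal H}_0+\gamma\,{\cal G}{\cal D}{\cal G}^\dagger,\qquad {\cal D}=\begin{pmatrix}0&YDY^{\rm T}\\(YDY^{\rm T})^\dagger&0\end{pmatrix},$$

with ${\cal H}_0=\epsilon\oplus(-\epsilon)$ and ${\cal G}=G\oplus G^*$. Here $G$ is an $M\times N$ matrix of independent standard complex Gaussians, and $Y=(G^\dagger G/M)^{-1/2}=1+O(N^{-2})$.

Fix an energy $0<t\le2E_*$, and let ${\cal K}=\gamma\,{\cal G}^\dagger({\cal H}_0-t)^{-1}{\cal G}$ with only the remote levels retained. The sums of $(\pm\epsilon_p-t)^{-1}$ over these levels have mean $O(tN^{-6})$. Their variances, and the means of the sums of squares, are $O(N^{-6})$. Each entry of ${\cal K}$ thus has mean square $O(N^{-6})$, and $\|{\cal K}\|=O(N^{-2})$.

Consequently the remote block of ${\cal H}-t$ stays invertible as the coupling is switched on, and exactly half of its eigenvalues are negative. Taking its Schur complement replaces ${\cal D}$ by $({\cal D}^{-1}+{\cal K})^{-1}$. If $n_-$ counts negative eigenvalues, the number of excitation energies below $t$ is therefore

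$$n_-({\cal H}_1+{\cal E}-t)-M_1,\qquad {\cal H}_1=\begin{pmatrix}\epsilon&B\\B^*&-\epsilon\end{pmatrix},\qquad B=\gamma\sum_{j=1}^ke^{i\phi_j}Z_j. \tag{8}$$

The matrices $Z_j=\sum v v^{\rm T}$ are independent. The sum runs over the $n$ columns $v$ of $G$ belonging to contact $j$, restricted to the $M_1$ remaining levels. The error term satisfies

$$\|R^{1/2}{\cal E}R^{1/2}\|\le\gamma\|R^{1/2}G\|_2^2\,O(N^{-2})=o(1). \tag{9}$$

In the rest of this proof we average over $G$ at fixed levels. Let $A$ be a complex symmetric matrix with singular values $A_p$, and let $\zeta={\rm Tr}\,AZ_j$. By Takagi's factorization we may take $A$ diagonal. The distribution of $\zeta$ is then seen to be isotropic, with characteristic function $\prod_p(1+s^2A_p^2)^{-n/2}$. The identity $|\zeta|=\int_0^\infty[1-J_0(s|\zeta|)]s^{-2}ds$ and the inequality $1+z\le e^z$ give

$$\langle|\zeta|\rangle=\int_0^\infty\frac{ds}{s^2}\Big[1-\prod_p(1+s^2A_p^2)^{-n/2}\Big]\le\sqrt{\frac{\pi n}2}\,\|A\|_2. \tag{10}$$

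Both bounds on $E_{\max}$ rest on this formula.

For the lower bound take $E=(1-\eta)E_*$ and $t=(1-2\eta)E_*$, and choose

$$\phi_j=-\arg{\rm Tr}\,AZ_j,\qquad A={\rm diag}(A_p),\qquad A_p=(E^2-\epsilon_p^2)_+^{1/2}. \tag{11}$$

Changing the sign of one row of $G$ leaves these phases unchanged, so $\langle B\rangle$ is diagonal. Differentiating the integral in Eq. (10), and using $1+z\le e^z$ again, we find for $A_p>0$

$${\rm Re}\,\langle B_{pp}\rangle=\gamma k\,\frac{\partial\langle|\zeta|\rangle}{\partial A_p}\ge\frac{r_0A_p}{(\|A\|_2^2+2A_p^2/n)^{1/2}}\ge A_p.$$

The last step holds for all $p$ with probability tending to 1, by Eqs. (6) and (7). Hence $\langle{\cal H}_1\rangle$ consists of $2\times2$ blocks with eigenvalues $\pm\omega_p$, where $\omega_p\ge\max(|\epsilon_p|,E)$. It follows that $R^{1/2}(\langle{\cal H}_1\rangle-t)R^{1/2}$ has $M_1$ negative eigenvalues and none in $(-\eta,\eta)$.

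To control the fluctuations we use the following inequality [12]. Independent $d\times d$ matrices $T_j$ with zero mean satisfy

$$\Big\langle\Big\|\sum_jT_j\Big\|^2\Big\rangle\le C\,v_0\ln(2d)+C\,\Big\langle\max_j\|T_j\|^2\Big\rangle\ln^2(2d),$$

where $v_0$ is the larger of $\|\sum\langle T_jT_j^\dagger\rangle\|$ and $\|\sum\langle T_j^\dagger T_j\rangle\|$.

Take for $T_j$ the symmetric matrix $\gamma e^{i\phi_j}R^{1/2}Z_jR^{1/2}$ minus its mean. Since $\langle Z_jRZ_j^\dagger\rangle=n({\rm Tr}\,R+R)$, we have $v_0\le2\gamma^2N\,{\rm Tr}\,R/E_*$. Moments of Gaussian polynomials of fixed degree are comparable, so

$$\Big\langle\max_j\|T_j\|^2\Big\rangle\le\big(k\langle\|T_1\|_2^4\rangle\big)^{1/2}\le C\sqrt k\,\gamma^2n\,({\rm Tr}\,R)^2.$$

Therefore

$$\|R^{1/2}(B-\langle B\rangle)R^{1/2}\|^2=O\left(\frac{g_{\rm A}\ln^2N}{E_*}+\frac{g_{\rm A}\ln^4N}{\sqrt k}\right)=o(1).$$

Together with Eq. (9), this shows that the count (8) vanishes. The phases (11) thus give $E_1\ge(1-2\eta)E_*$ with probability tending to 1.

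For the upper bound we need an estimate valid for all phases at once. Let $w$ be a symmetric matrix of non-negative weights, depending only on the levels, and let $\circ$ denote the entrywise product. We claim that

$$\max_\phi\|w\circ B\|_2\le r_0\max_{p,q}w_{pq}+O(\sqrt{g_{\rm A}}\,\|w\|_2). \tag{12}$$

By duality the left-hand side equals $\gamma\sup_A\sum_j|{\rm Tr}\,AZ_j|$, where $A=w\circ A'$ with $A'$ symmetric and $\|A'\|_2\le1$. By Eq. (10), the means of the summands contribute at most the first term. What remains is $\gamma\xi$, where $\xi\ge0$ is the supremum of the centered sum.

Symmetrization and the Sudakov-Fernique comparison [13] give, with independent real standard Gaussians $s_j,s_j'$,

$$\langle\xi\rangle\le C\Big\langle\sup_A\sum_js_j|{\rm Tr}\,AZ_j|\Big\rangle\le C\Big\langle\Big\|w\circ\sum_j(s_j+is_j')Z_j\Big\|_2\Big\rangle\le C\sqrt N\,\|w\|_2.$$

The comparison applies because $\big||z|-|z'|\big|\le|z-z'|$. The last step uses $\langle|(Z_j)_{pq}|^2\rangle\le2n$. This proves Eq. (12).

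Write $B=B_0+B'$, where $B_0$ is the block that couples near levels to each other. Apply Eq. (12) first with $w$ the indicator of this block, and then with $w_{pq}=\sqrt{R_pR_q}$ on its complement. In view of Eq. (6),

$$\|B_0\|_2^2\le[1+o(1)]\,r_0^2,\qquad \|R^{1/2}B'R^{1/2}\|_2^2=O\Big(\frac{E_*}{\ln N}+g_{\rm A}\ln^2N\Big)=o(E_*). \tag{13}$$

Now take $E=(1+\eta)E_*$ and $t=(1+2\eta)E_*$, and suppose that the count (8) vanishes for some phases. By Eqs. (9) and (13), the contribution of $B'$ and ${\cal E}$ is at most $\eta R^{-1}$ on a subspace of codimension $o(E_*)$. If we replace it by $\eta R^{-1}$, the resulting matrix has at most $M_1+o(E_*)$ negative eigenvalues.

In that matrix each intermediate level is decoupled and contributes a negative eigenvalue. The near block is ${\cal H}_2-E$, where ${\cal H}_2$ is the restriction of ${\cal H}_1$ to the near levels. So ${\cal H}_2$ has only $o(E_*)$ eigenvalues in $(-E,E)$.

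We apply Peierls' inequality ${\rm Tr}\,F({\cal H}_2)\ge\sum_iF(({\cal H}_2)_{ii})$ to the convex function $F(z)=\max(z^2,E^2)$. With sums over near levels,

$$2\|B_0\|_2^2={\rm Tr}\,{\cal H}_2^2-2\sum_p\epsilon_p^2\ \ge\ {\rm Tr}\,F({\cal H}_2)-2\sum_p\epsilon_p^2-o(E_*^3)\ \ge\ 2\sum_p(E^2-\epsilon_p^2)_+-o(E_*^3).$$

By Eq. (7) this gives $\|B_0\|_2^2\ge[(1+\eta)^3-o(1)]\,r_0^2$, contradicting Eq. (13). Result I is proved.

We turn to Result II, where the mechanism is different. A large gap is now a rare fluctuation, and its size is set by the number of effectively independent spectra that the phases can produce.

Let $N=2m$ and $U=SD$. The eigenvalues of $-UU^*$ come in pairs $e^{\pm i\theta_j}$ with $\theta_1,\dots,\theta_m\in[0,\pi]$, and Eq. (2) gives $E_j=\Delta\sin(\theta_j/2)$. We must show that

$$\max_D\min_j\,m\theta_j\simeq\sigma_*,\qquad \sigma_*^2=(k-1)\ln(N^2/k).$$

Three known results will be used.

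(a) *Twisted Weyl formulas* [14]. The angles are invariant under $U\to VUV^{\rm T}$ for unitary $V$. Let $e_l(\theta)=\sqrt{2/\pi}\,\sin(l+\frac12)\theta$. For uniformly distributed $U$ the angles have joint density ${\rm Det}[e_{m-i}(\theta_j)]^2/m!$. The functions

$$\chi_\lambda={\rm Det}[e_{\lambda_i+m-i}(\theta_j)]\big/{\rm Det}[e_{m-i}(\theta_j)],\qquad \lambda_1\ge\dots\ge\lambda_m\ge0,$$

form an orthonormal basis for symmetric functions of the angles. They satisfy $\chi_\lambda={\rm Tr}[\pi_\lambda(U)J_\lambda]$ with $J_\lambda$ a fixed unitary matrix. Here $\pi_\lambda$ is the irreducible representation of $U(N)$ with highest weight $\nu=(\lambda_1,\dots,\lambda_m,-\lambda_m,\dots,-\lambda_1)$.

(b) *Logarithmic Sobolev inequality* [15]. On $U(N)$ with the Hilbert-Schmidt metric,

$$\langle F^2\ln F^2\rangle-\langle F^2\rangle\ln\langle F^2\rangle\le(C/N)\langle|\nabla F|^2\rangle.$$

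Hence a function with zero mean and Lipschitz constant $L$ has $\langle e^{sF}\rangle\le e^{Cs^2L^2/N}$.

(c) *Remez inequality* [16]. A trigonometric polynomial of degree $d$ that is bounded by 1 outside a set of measure $s\le\pi/2$ is bounded by $e^{Cds}$ everywhere.

Let $P$ be the projection in $L^2[0,\pi]$ onto the span of $e_0,\dots,e_{m-1}$. By (a), the angles form a determinantal process with kernel $P$ and density $\rho(\theta)\le m\min(1,m\theta)$. In the variables $y=\cos^2(\theta/2)$ their joint density is proportional to

$$\prod_{i<j}(y_i-y_j)^2\prod_j(1-y_j)^{1/2}y_j^{-1/2}. \tag{14}$$

We consider gaps $a=\sigma/m$ with $1\ll\sigma\ll m$. We define $\tau$ by $e^{-\tau}=\cos^2(a/2)$, so that $m^2\tau\simeq\sigma^2/4$.

We first estimate the probability of a nearly empty interval at fixed phases. Rescaling $y\to e^{-\tau}y$ in Eq. (14) gives

$${\rm Prob}(\min_j\theta_j\ge a)=e^{-\tau(m^2-m/2)}\Big\langle\prod_j[1+h(\theta_j)]\Big\rangle,$$

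where $h=[1+\sin^2(a/2)\cot^2(\theta/2)]^{1/2}-1\le\min(a/\theta,a^2/\theta^2)$. By Hadamard's inequality for the correlation functions, the average is at most $\exp\int h\rho\le\exp[\sigma(2+\ln\sigma)]$.

The number of angles below $a$ has generating function $\prod_i(1-\mu_i+z\mu_i)$, where the $\mu_i$ are the eigenvalues of $P1_{[0,a]}P$. They obey

$$\sum_i\mu_i\le\sigma,\qquad 1-\mu_i\ge e^{-C\sigma}. \tag{15}$$

To see the second inequality, take a real $\psi$ in the range of $P$ and let $I=\int_a^\pi\psi^2$. The trigonometric polynomial $\psi^2$ exceeds $2I/a$ on a subset of $[-\pi,\pi]$ of measure at most $3a$. Then (c) gives $\int_0^a\psi^2\le e^{C\sigma}I$.

The probability of at most $r$ angles below $a$ exceeds that of none by a factor of at most $[1+\sum_i\mu_i/(1-\mu_i)]^r\le e^{Cr\sigma}$. For $r=o(\sigma)$ we conclude that

$${\rm Prob}(\text{at most $r$ angles below }a)\le\exp\{-[1-o(1)]\sigma^2/4\}. \tag{16}$$

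For the upper bound take $\sigma=(1+\eta)\sigma_*$ and define $\Psi(U)=[\sum_j(a-\theta_j)_+^2]^{1/2}$. By the Hoffman-Wielandt inequality, $\Psi$ has Lipschitz constant at most $C$. For Hermitian $\Phi$, its derivative along $Ue^{is\Phi}$ is almost everywhere of the form ${\rm Tr}\,\Phi\,\Xi(U)$, with $\|\Xi\|_2\le C$.

The invariance in (a) implies ${\rm Tr}\,\Xi=0$ and $\Xi(V^*UV^\dagger)=V\Xi(U)V^\dagger$. Applying (b) to the average over $V$, we get $\langle\exp(s\,{\rm Tr}\,\Phi\Xi)\rangle\le\exp(Cs^2\|\Phi\|^2/N)$. Every point of the path from $U$ to $Ue^{i\Phi}$ is uniformly distributed. Jensen's inequality therefore transfers this bound to the increment of $\Psi$, as in the Maurey-Pisier argument [13]. Thus

$${\rm Prob}\big(|\Psi(Ue^{i\Phi})-\Psi(U)|>z\big)\le2\exp(-cNz^2/\|\Phi\|^2). \tag{17}$$

Since an overall phase drops out, set $\phi_k=0$. Cover the other phases by a fine grid of mesh $N^{-2}$ and a coarse grid of mesh $[\sigma/(N\ln N)]^{1/2}$. The fine grid has at most $e^{C\sigma^2}$ points. The coarse grid has at most $\exp\{[1+o(1)]\sigma_*^2/4\}$ points, because $\sigma\ge\sqrt k$.

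Take $z=a\sigma^{1/2}(\ln N)^{-1/4}$. For a fine point and the nearest coarse point, the probability (17) is at most $2\exp(-c\sigma^2\sqrt{\ln N})$. With probability tending to 1, all these increments are therefore at most $z$. Moving to the nearest fine point changes $\Psi$ by at most $CN^{-3/2}<z$.

So if $\Psi(SD)=0$ for some $D$, then $\Psi\le2z$ at a coarse point. At that point at most $4\sigma(\ln N)^{-1/4}$ angles lie below $[1-(\ln N)^{-1/8}]a$. By Eq. (16), the probability that such a coarse point exists tends to zero. This proves the upper bound in Eq. (5).

For the lower bound take $\sigma=(1-\eta)\sigma_*$ and define

$$f(U)=e^{m^2\tau}\prod_jw(\theta_j),\qquad w=\Big(\frac{e^{-\tau}-y}{1-y}\Big)_+^{1/2}=\Big(1-\frac{\sin^2(a/2)}{\sin^2(\theta/2)}\Big)_+^{1/2}.$$

The function $f$ vanishes unless all angles exceed $a$. Rescaling Eq. (14) shows that $\langle f\rangle=1$, and hence $\langle f^2\rangle\le e^{m^2\tau}$.

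Let ${\cal Z}=\int dD\,f(SD)$, where $dD$ is the normalized uniform measure on the phases. Since $\langle{\cal Z}\rangle=1$, it suffices to prove that ${\rm Var}\,{\cal Z}\to0$. Expand $f=\sum_\lambda f_\lambda\chi_\lambda$. By (a) and Schur orthogonality,

$${\rm Var}\,{\cal Z}=\int dD\sum_{\lambda\ne0}f_\lambda^2\,c_\lambda(D),\qquad c_\lambda(D)=\frac{{\rm Tr}\,\pi_\lambda(D)}{\dim\pi_\lambda}. \tag{18}$$

We bound the two factors separately, in terms of the truncated size $[\lambda]=\sum_i\min(\lambda_i,2m+i)$.

The bound on the character ratio is [17]

$$|c_\lambda(D)|\le e^{-c_0\varepsilon[\lambda]},\qquad \varepsilon=1-|{\rm Tr}\,D/N|^2, \tag{19}$$

with an absolute constant $c_0>0$. To prove it, let $W=VDV^\dagger$ with $V$ uniformly distributed. By Schur's lemma, $c_\lambda(D)$ is the average of the diagonal element of $\pi_\lambda(W)$ on the highest-weight vector. That element has modulus $\prod_{p<N}|{\rm Det}\,W_{(p)}|^{\nu_p-\nu_{p+1}}$, where $W_{(p)}$ is the upper left $p\times p$ block. Moreover,

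$$|{\rm Det}\,W_{(p)}|^2\le\exp(\|W_{(p)}\|_2^2-p)=\exp\Big(-\sum_{i\le p<j}|W_{ij}|^2\Big).$$

Let $\nu'$ be $\nu$ with its entries truncated to $[-3m,3m]$. Then

$$|c_\lambda(D)|\le\langle e^{-H}\rangle,\qquad H=\tfrac12\sum_{i<j}(\nu_i'-\nu_j')|W_{ij}|^2.$$

For $i\ne j$ one has $\langle|W_{ij}|^2\rangle=N\varepsilon/(N^2-1)$. The terms with $i\le m<j$ therefore give $\langle H\rangle\ge\frac12\varepsilon[\lambda]$.

The function $\sqrt H$ of $V$ has Lipschitz constant at most $2\sqrt{3m}$, so $|\nabla H|^2\le24NH$. Put $\Lambda(s)=\ln\langle e^{-sH}\rangle$. Inequality (b) with $F^2=e^{-sH}$ yields $s\Lambda'-\Lambda\le-Cs^2\Lambda'$. This says that $(C+1/s)\Lambda(s)$ is non-increasing. Hence $\Lambda(1)\le-\langle H\rangle/(C+1)$, which proves Eq. (19).

Next we estimate $\Sigma(u)=\sum_\lambda e^{-u[\lambda]}f_\lambda^2$ for $u>0$. Let $\Omega=PwP$, acting on the range of $P$, and let $Q=(1-P)wP\,\Omega^{-1}$. In the basis $e_l$, the entries $Q_{lr}$ have $l\ge m>r$.

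By Andréief's identity, $f_\lambda$ is the minor of $wP\,\Omega^{-1}=P+Q$ with rows $l_i=\lambda_i+m-i$. Up to a sign this is a minor of $Q$. Its rows are the $l_i\ge m$, and its columns are the $r<m$ that do not occur among the $l_i$. In these terms $[\lambda]=\sum_{\rm rows}\min(l,3m)-\sum_{\rm columns}r$. The Cauchy-Binet formula gives

$$\Sigma(u)={\rm Det}(1+Q_u^{\rm T}Q_u),\qquad (Q_u)_{lr}=e^{-u[\min(l,3m)-r]/2}\,Q_{lr}.$$

Let $\mu_i$ now denote the eigenvalues of $1-\Omega$. Since $1-w\le\min(1,Ca^2/\theta^2)$, their sum is at most $C\sigma$. Since $w\ge\frac12$ for $\theta\ge2a$, Eq. (15) with $2a$ in place of $a$ gives $1-\mu_i\ge e^{-C\sigma}$.

From $w^2\le w$ we obtain $Q^{\rm T}Q\le\Omega^{-1}-1$. Thus $\|Q\|_2^2\le e^{C\sigma}$. The matrix $Q_u$ is $Q$ multiplied on both sides by contractions, so its ordered squared singular values are at most $\mu_i/(1-\mu_i)$. We use this bound when $\mu_i\le\frac12$. For the at most $C\sigma$ other indices we use $\|Q_u\|_2^2$ instead. This proves the second of the inequalities

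$$\ln\Sigma(u)\le\|Q_u\|_2^2,\qquad \ln\Sigma(u)\le C\sigma\big[1+\ln(1+\|Q_u\|_2^2)\big], \tag{20}$$

and the first is immediate.

The weight $w$ was chosen so that $Q$ can be computed. Write $e_l=e_0\,p_l(y)$, where $p_l(y)$ is the Chebyshev polynomial of the second kind of degree $2l$ in $\sqrt y$. These polynomials satisfy

$$y\,p_l'=l\,p_l+\sum_{r<l}(2r+1)p_r\equiv\sum_rT_{lr}\,p_r,$$

so that $p_l(e^sy)=\sum_r(e^{sT})_{lr}\,p_r(y)$.

By definition, $Q_{lr}$ is the coefficient of $p_r$ in the orthogonal projection of $p_l$ onto polynomials of degree less than $m$, for the weight $(e^{-\tau}-y)_+^{1/2}y^{-1/2}$. The orthogonal polynomials of this weight are $p_j(e^\tau y)$. Therefore

$$Q_{lr}=\sum_{j<m}(e^{-\tau T})_{lj}\,(e^{\tau T})_{jr}.$$

Expand both exponentials in powers of the strictly lower triangular part $T'$ of $T$. The intermediate indices are at least $j$ in the first factor and at most $j$ in the second. The two factors are thus bounded in modulus by $e^{-\tau j}(e^{\tau T'})_{lj}$ and $e^{\tau j}(e^{\tau T'})_{jr}$. For $l\le3m$ the relevant entries of $T'$ are at most $6m$. With $d=l-r$ and $\kappa=12m\tau$,

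$$|Q_{lr}|\le(e^{2\tau T'})_{lr}\le\sum_{i\ge1}\frac{\kappa^i}{i!}\binom{d-1}{i-1}\le\kappa\,e^{2\sqrt{\kappa d}}.$$

At most $d$ entries have a given value of $d$, and $4\sqrt{\kappa d}\le ud/2+8\kappa/u$. The rows $l>3m$ contribute at most $e^{-Nu}\|Q\|_2^2$. We arrive at

$$\|Q_u\|_2^2\le\frac{\kappa^2e^{8\kappa/u}}{4\sinh^2(u/4)}+e^{C\sigma-Nu},\qquad \kappa\le\frac{Ck\ln N}{N}. \tag{21}$$

It remains to integrate over the phases in Eq. (18). Because $\varepsilon=(2k^2)^{-1}\sum_{i,j}|e^{i\phi_i}-e^{i\phi_j}|^2$, the condition $\varepsilon\le t$ confines the $k-1$ phases measured from some $\phi_i$ to a ball of radius $C\sqrt{kt}$. This set has measure at most $(C_1t)^{(k-1)/2}$, with $C_1$ an absolute constant. Put

$$t_0=N^{-1}\sqrt k\,\ln^2N,\qquad t_1=1/(2C_1).$$

Recall that $\sigma\le\sqrt{2k\ln N}$. For all $u\ge c_0t_0$, the term $e^{C\sigma-Nu}$ in Eq. (21) tends to zero, and $\kappa/u\le C\sqrt k/\ln N$. We bound the terms of Eq. (18) in absolute value on three ranges.

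(i) The range $\varepsilon\le t_0$ contributes at most

$$\langle f^2\rangle(C_1t_0)^{(k-1)/2}\le\exp\{\tfrac14[\sigma^2-\sigma_*^2+o(\sigma_*^2)]\}\to0.$$

This step fixes the prefactor in Eq. (5).

(ii) By Eq. (19), the range $t_0<\varepsilon\le t_1$ contributes at most $2^{-(k-1)/2}[\Sigma(c_0t_0)-1]$. If $k\le(\ln N)^{3/2}$, then $\kappa/t_0\to0$, and the first inequality (20) gives $\Sigma(c_0t_0)\to1$. For larger $k$, the second inequality gives

$$\ln\Sigma(c_0t_0)\le C\sqrt{k\ln N}+Ck/\sqrt{\ln N}=o(k).$$

In both cases the contribution tends to zero.

(iii) The range $\varepsilon>t_1$ contributes at most $\Sigma(u_1)-1$, with $u_1=c_0t_1$. This tends to zero if $k\le\sqrt N$, since then $\kappa\to0$.

For $k>\sqrt N$ we split the sum over $\lambda$. For the terms with $[\lambda]>k^{2/3}$, the bounds (i) and (ii) still apply. On range (iii) these terms contribute at most

$$e^{-u_1k^{2/3}/2}\,\Sigma(u_1/2)\le\exp\big[-\tfrac12u_1k^{2/3}+C\sqrt k\,(\ln N)^{3/2}\big]\to0.$$

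The other terms have $[\lambda]=\sum_i\lambda_i\equiv L\le k^{2/3}$, and we integrate them over all phases. The integral $\int dD\,c_\lambda(D)$ is the dimension of the subspace of $\pi_\lambda$ fixed by every $D$, divided by $\dim\pi_\lambda$.

Let $t_\lambda$ be the number of standard Young tableaux of shape $\lambda$. The polynomial representation ${\cal S}_\lambda$ of $U(N)$ with highest weight $\lambda$ has dimension $d_\lambda(N)=(t_\lambda/L!)\prod_{(i,j)\in\lambda}(N+j-i)$ [18]. Each of its weights has multiplicity at most $t_\lambda$, and at most $n^L$ weights have the same restriction to the matrices $D$. Now $\pi_\lambda$ is contained in ${\cal S}_\lambda\otimes{\cal S}_\lambda^*$, and restriction to $U(m)\times U(m)$ shows that $\dim\pi_\lambda\ge d_\lambda(m)^2$. Hence, for large $N$,

$$0\le\int dD\,c_\lambda(D)\le\frac{d_\lambda(N)\,n^Lt_\lambda}{d_\lambda(m)^2}\le L!\left(\frac{n(N+L)}{(m-L)^2}\right)^{L}\le\left(\frac{CL}{k}\right)^L\le N^{-L/7}.$$

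These terms contribute at most $\Sigma(\frac17\ln N)-1$. This tends to zero by Eqs. (20) and (21), because $\kappa\le C\ln N$. Thus ${\rm Var}\,{\cal Z}\to0$ for every $k$, and Result II is proved.

In summary, the superconducting phases drop out of the level statistics when ${\cal T}$ is broken, yet they can open a gap of many level spacings in almost every sample. For tunnel contacts in the stated range, the gap grows as $(kg_{\rm A})^{1/3}$ and is reached, to leading order, by the explicit rule (11). For a short ideal junction it is $\pi^{-1}\sqrt{(k-1)\ln(N^2/k)}$ spacings, and our proof shows only that suitable phases exist.

We have not treated tunnel contacts beyond the range of Result I, nor ideal contacts with a long dwell time. Equation (4) reaches $\sqrt k$ spacings at $g_{\rm A}\sim\sqrt k$, which matches Eq. (5) up to the logarithm. We therefore expect, but have not proved, that Eq. (5) with $\ln(g_{\rm A}^2/k)$ in place of $\ln(N^2/k)$ describes the whole regime $g_{\rm A}\gg\sqrt k$.
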